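# THE SQUARE-ROOT ACCURACY BARRIER FOR PROXIMAL METHODS WITH INEXACT DATA

Claude

*Autonomous unpublished manuscript*

UDC 519.853

The article studies equilibrium problems on a bounded convex set. The objective function is skew-symmetric, is convex in the second argument, and satisfies a mixed Lipschitz condition. It is known through an approximation with error $\delta$ that preserves this convexity. Such data determine a point with residual $O(\delta)$, while the averaged extra-proximal method guarantees $O(\sqrt\delta)$. We prove that the exponent $1/2$ cannot be raised by any method whose number of proximal steps is polynomial in the dimension and in $1/\delta$. For residuals $\epsilon$ between $24\delta$ and a small multiple of $\sqrt\delta$, the worst-case cost over all dimensions is bounded below, and up to an additive $1/\delta$ above, by exponentials of powers of $\sqrt\delta/\epsilon$.

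**Keywords:** equilibrium programming, extra-proximal method, inexact data, lower complexity bound.

Proximal methods for equilibrium problems were developed by Antipin [1]. Budak [2] constructed continuous variable-metric versions. He also showed that regularization and a stopping rule make them stable when the *values* of the objective function $\Phi(v,w)$ are known with error $\delta$ and the approximation is convex in $w$. His theorems give convergence as $\delta\to0$, without a rate. We ask what rate can be obtained by the best choice of metric, parameters and stopping rule, or by a different method using the same data.

For minimization and saddle-point problems the answer is a residual of order $\delta$. The same order is known for the dual (Minty) residual of a monotone variational inequality with an inexact oracle [3]. For a general equilibrium problem, exhaustive search also gives a residual of order $\delta$. Nevertheless, we show that $N$ proximal steps cannot guarantee a residual below a multiple of $\sqrt\delta/\ln^6N$, as long as $\ln N$ is at most a small multiple of $\delta^{-1/10}$. The examples are smooth and have dimension $O(\ln^4N)$. In them the errors leave the solution unchanged and only make it hard to find.

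The earlier lower bounds known to us do not cover this situation. The superpolynomial bounds for minimization with erroneous values [4, 5] use nonconvex approximations evaluated one point at a time. In the present model a single query solves a minimization problem to accuracy $2\delta$. The exponential bounds for fixed points, min-max problems and correlated equilibria [6–8] concern problems without monotonicity. The error thresholds for monotone equations in [9] concern particular methods.

Several tools are borrowed. Tree constructions and averaging over many time scales come from the theory of swap regret [10, 11]. The closest construction is that of Daskalakis et al. [12], who encode a tree adversary by nearly orthogonal random vectors. The use of dyadic intervals and the Hilbert matrix to study triangular matrices is classical; see [13]. Randomized methods are handled by the chain argument of [14]. Our step is to build from these a skew-symmetric function whose convex approximation conceals the solution even when it is disclosed for all $w$ at once.

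## 1. Accuracy of the Predictive Proximal Method with Inexact Data

**1.** The problem is to find a point $v_*$ such that

$$v_*\in W,\qquad \Phi(v_*,v_*)\leqslant\Phi(v_*,w)\quad\forall w\in W. \tag{1}$$

The function $\Phi$ and its approximation $\Phi_\delta$ are defined on $E^n\times E^n$. We call $(W,\Phi,\Phi_\delta)$ a *$\delta$-admissible triple* if:

- $W\subset E^n$ is nonempty, convex and closed, with diameter at most 1;
- $\Phi$ is continuous and convex in $w$;
- $\Phi_\delta$ is convex and lower semicontinuous in $w$;
- for all $v,v',w,w'\in W$,

$$\Phi(v,v)-\Phi(v,w)-\Phi(w,v)+\Phi(w,w)\geqslant0, \tag{2}$$

$$|\Phi(v',w')-\Phi(v',w)-\Phi(v,w')+\Phi(v,w)|\leqslant\|v'-v\|\,\|w'-w\|, \tag{3}$$

$$|\Phi_\delta(v,w)-\Phi(v,w)|\leqslant\delta. \tag{4}$$

These are the skew-symmetry, Lipschitz and error conditions of [2], with the diameter and the Lipschitz constant normalized by scaling. The error bound in [2] contains the factor $1+\|v\|+\|w\|$, which is bounded on $W$. Problem (1) is solvable by Ky Fan's inequality [15].

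Put $f(v,w)=\Phi(v,w)-\Phi(v,v)$, so that (2) reads $f(v,w)+f(w,v)\leqslant0$. The residual and the dual residual of $v\in W$ are

$$\Delta(v)=\Phi(v,v)-\min_{w\in W}\Phi(v,w),\qquad \Delta^*(v)=\max_{w\in W}f(w,v).$$

Let $\Delta_\delta$ be the residual computed from $\Phi_\delta$. Then $|\Delta_\delta-\Delta|\leqslant2\delta$. Hence points with $\Delta_\delta(v)\leqslant2\delta$ exist, and each of them satisfies $\Delta(v)\leqslant4\delta$.

A *query* at $v\in E^n$ returns the entire function $\Phi_\delta(v,\cdot)$. A *method with $N$ queries* knows $W$ and $\delta$, chooses $N$ query points successively, and outputs $\hat v\in W$. Its choices are arbitrary measurable functions of the previous answers and an independent random seed. All other computations are free. In particular, one query suffices for a proximal step with any metric, step length and regularizing term.

**2.** For a family of symmetric positive definite matrices $G(v)$ and a number $\gamma>0$, write $\|x\|_{G(v)}^2=\langle G(v)x,x\rangle$ and

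$$P(v,u)=\operatorname*{arg\,min}_{w\in W}\Big\{\tfrac12\|w-v\|^2_{G(v)}+\gamma\Phi_\delta(u,w)\Big\}.$$

The process of [2] with inexact data, a constant step and no regularization is

$$\dot v(t)+v(t)=P(v(t),u(t)),\qquad u(t)=P(v(t),v(t)),\qquad v(0)\in W. \tag{5}$$

Its discrete analogue, in which we take $G\equiv I$ and $\gamma=1$, is

$$u_j=P(v_j,v_j),\qquad v_{j+1}=P(v_j,u_j),\qquad v_0\in W. \tag{6}$$

The following benchmark combines the estimates of [2] with the standard averaging argument of [16, 3].

**Theorem 1.1.** *Suppose that:*

1. *the triple $(W,\Phi,\Phi_\delta)$ is $\delta$-admissible;*
2. *$G=\Psi''$ for a twice differentiable function $\Psi$, $mI\preceq G(v)\preceq MI$, and $0<\gamma\leqslant m$;*
3. *an absolutely continuous $v(t)$ and a measurable $u(t)$ satisfy (5) almost everywhere on $[0,T]$.*

*If $\kappa=M/(2\gamma T)+4\delta\leqslant1$, then the mean $\bar u$ of $u(t)$ over $[0,T]$ satisfies*

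$$\Delta^*(\bar u)\leqslant\kappa,\qquad \Delta(\bar u)\leqslant2\sqrt\kappa. \tag{7}$$

*Under condition 1 alone, (7) holds for the mean of $u_0,\dots,u_{k-1}$ from (6), with $\kappa=1/(2k)+4\delta\leqslant1$.*

**Proof.** Let $v,w\in W$, $u=P(v,v)$, $y=P(v,u)$ and $G=G(v)$. Strong convexity of the two subproblems gives

$$\tfrac12\|w-y\|_G^2\leqslant\tfrac12\|w-v\|_G^2-\tfrac12\|y-v\|_G^2+\gamma\big(\Phi_\delta(u,w)-\Phi_\delta(u,y)\big),$$

$$\tfrac12\|y-u\|_G^2\leqslant\tfrac12\|y-v\|_G^2-\tfrac12\|u-v\|_G^2+\gamma\big(\Phi_\delta(v,y)-\Phi_\delta(v,u)\big).$$

By (3) and (4), the two expressions in parentheses sum to at most $f(u,w)+\|u-v\|\|y-u\|+4\delta$. Since $\gamma\leqslant m$, addition yields

$$-\gamma f(u,w)\leqslant\tfrac12\|w-v\|_G^2-\tfrac12\|w-y\|_G^2+4\gamma\delta. \tag{8}$$

For (5) we have $y=v+\dot v$, so $v(t)=e^{-t}v(0)+\int_0^te^{s-t}y(s)\,ds\in W$. The function

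$$\Theta(t)=\Psi(w)-\Psi(v(t))-\langle\Psi'(v(t)),w-v(t)\rangle$$

takes values in $[0,M/2]$, and $\dot\Theta=-\langle G\dot v,w-v\rangle$. The right-hand side of (8) is therefore at most $-\dot\Theta+4\gamma\delta$. For (6), the right-hand side of (8) telescopes. In both cases the mean of $-f(u,w)$ is at most $\kappa$. By (2) and convexity, $f(w,\bar u)\leqslant\kappa$.

Now put $w_s=\bar u+s(w-\bar u)$, where $0<s\leqslant1$. Convexity and (3) give

$$-\kappa\leqslant\Phi(w_s,w_s)-\Phi(w_s,\bar u)\leqslant s\big(\Phi(w_s,w)-\Phi(w_s,\bar u)\big)\leqslant sf(\bar u,w)+s^2.$$

The choice $s=\sqrt\kappa$ completes the proof. Q.E.D.

Taking $k=\lceil1/(2\delta)\rceil$, we see that for $0<\delta\leqslant1/5$ at most $1/\delta+2$ queries produce a point with

$$\Delta^*(\bar u)\leqslant5\delta,\qquad\Delta(\bar u)\leqslant2\sqrt{5\delta}. \tag{9}$$

If $f$ is concave in its first argument, as it is for minimization and convex-concave saddle-point problems, the bound on the mean of $-f(u,w)$ gives $\Delta(\bar u)\leqslant5\delta$ directly. We show next that in general the square root cannot be removed at polynomial cost.

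## 2. Lower Bound for Arbitrary Methods with Inexact Data

**1.** The main result is as follows.

**Theorem 2.1.** *There are absolute constants $0<c\leqslant1\leqslant C$ with the following property. Let $d\geqslant2$ be an integer, and let*

$$0<\delta\leqslant c\,d^{-10},\qquad n=10^7d^4,\qquad W=\{w\in E^n:\|w\|\leqslant1/2\}.$$

*For every method with fewer than $2^d$ queries there is a $\delta$-admissible triple $(W,\Phi,\Phi_\delta)$ such that:*

1. *Both functions are continuous on $E^n\times E^n$, convex and differentiable in $w$. Their gradients in $w$ are bounded by 1 and are 1-Lipschitz in each argument. Inequality (4) holds on all of $E^n\times E^n$.*
2. *The exact and the perturbed problem have the same unique solution $v_*$, and*

$$\|v-v_*\|\leqslant Cd^8\min\{\Delta(v),\Delta_\delta(v)\}\quad\forall v\in W. \tag{10}$$

3. *With probability at least $1-2^{-d}$, the output of the method satisfies*

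$$\Delta(\hat v)\geqslant c\,d^{-6}\sqrt\delta,\qquad\|\hat v-v_*\|\geqslant c\sqrt\delta. \tag{11}$$

These examples meet all the requirements imposed in [2] on the set, the objective function and its approximation, with no functional constraints.

We shall construct a contraction $Q$ and a chain of $2^d$ points followed by the fixed point of $Q$. For every $x$, the first point of the chain beyond those that can be detected in $x$ is closer to $Q(x)$ than to $x$. This confines $x-Q(x)$ to a ball that does not contain zero, unless $x$ is the fixed point. The approximate objective function discloses only this ball.

**Proof.** Set

$$K=2^d,\qquad\eta=\frac1{100d},\qquad\mu=\eta^2,\qquad R=\sqrt{2d},\qquad\Lambda=\frac{8R\sqrt n}{\eta}.$$

Note that $\eta R^2=0.02$.

*The chain.* A *node* is a dyadic interval

$$a=\{j2^i,\dots,(j+1)2^i-1\}\subset\{0,\dots,K-1\},\qquad0\leqslant i<d.$$

There are $2K-2$ nodes, and each integer $0\leqslant t<K$ belongs to $d$ of them. The *sibling* $a'$ of $a$ is the other half of the dyadic interval of length $2^{i+1}$ containing $a$. Put $\sigma(a)=1$ if $a'$ lies to the left of $a$, and $\sigma(a)=-1$ otherwise.

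Let $\mathcal A_t$ consist of $\{t\}$ and the nodes $a'$ with $t\in a$ and $\sigma(a)=-1$. This family partitions $\{t,\dots,K-1\}$ and has at most $d+1$ members.

Take independent Gaussian vectors $z_a\in E^n$ with mean zero and covariance $I/n$. For $0\leqslant t<K$ define

$$p_t=\sum_{a\ni t}z_a,\qquad q_t=\sum_{a\ni t}\sigma(a)z_{a'},\qquad h_t=\sum_{a\in\mathcal A_t}z_a.$$

Let $Z$ be the matrix with columns $z_a$. Denote the coefficient vectors of these three sums by $\bar p_t,\bar q_t,\bar h_t$. Their squared norms are at most $d+1$. If $s\ne t$, exactly one node $a\ni t$ has $s\in a'$, and if $s=t$ there is no such node. Hence

$$\langle\bar q_t,\bar p_s\rangle=\operatorname{sgn}(t-s),\qquad\langle\bar h_t,\bar p_s\rangle=\mathbf 1_{\{s\geqslant t\}}. \tag{12}$$

Moreover, $\bar q_t=U\bar p_t$ for a skew-symmetric signed permutation matrix $U$. Thus $\bar q_t-\bar q_s$ and $\bar p_t-\bar p_s$ are orthogonal and have equal length.

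Consider the list of all coordinate vectors, all $\bar p_t,\bar q_t,\bar h_t$, and all differences $\bar p_t-\bar p_s$ and $\bar q_t-\bar q_s$. It has at most $5K^2$ members. Let $\mathcal E_1$ be the event that

$$|\langle Z\xi,Z\zeta\rangle-\langle\xi,\zeta\rangle|\leqslant\eta\|\xi\|\|\zeta\|\quad\text{for all }\xi,\zeta\text{ in the list}. \tag{13}$$

We use the bound $\Pr(|\chi_n^2/n-1|>\eta)\leqslant2e^{-n\eta^2/8}$ [17, Example 2.11]. Applied to the sum and the difference of each normalized pair, it shows that $\mathcal E_1$ fails with probability at most $100K^4e^{-125d^2}$.

Until the last part of the proof, fix $Z\in\mathcal E_1$. Then $\|z_a\|\leqslant2$, and $\|p_t\|,\|q_t\|,\|h_t\|\leqslant R$. Removing the bars in (12) changes each scalar product by at most $0.02$. Since $\operatorname{sgn}(t-s)\geqslant1-2\cdot\mathbf 1_{\{s\geqslant t\}}$, the inequality

$$\langle q_t,y-p_t\rangle\geqslant0.92-2\langle h_t,y\rangle \tag{14}$$

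holds for every $y=p_s$. It therefore holds on $X=\operatorname{conv}\{p_0,\dots,p_{K-1}\}$.

*The contraction.* Put $b_t=\eta q_t+3\eta^2p_t$. With $l=\|\bar p_t-\bar p_s\|$, we obtain from (13)

$$\langle b_t-b_s,p_t-p_s\rangle\geqslant\eta^2(2-3\eta)l^2\geqslant\eta^2(1+3\eta)^2(1+\eta)l^2\geqslant\|b_t-b_s\|^2.$$

Equivalently, the map $p_t\mapsto p_t-2b_t$ is nonexpansive. By Kirszbraun's theorem [18], a nonexpansive map from a subset of $E^n$ into $E^n$ has a nonexpansive extension to $E^n$. Write the extension as $I-2B$. Then

$$B(p_t)=b_t,\qquad\langle B(x)-B(y),x-y\rangle\geqslant\|B(x)-B(y)\|^2, \tag{15}$$

and $I-B$ is nonexpansive. With $\pi_X$ denoting the Euclidean projection onto $X$, define

$$S=\pi_X\circ(I-B)\circ\pi_X,\qquad Q=(1-\mu)S.$$

The map $Q$ is a contraction with factor $1-\mu$, and $\|Q(x)\|\leqslant R$. Denote its fixed point by $p_K$.

**Lemma 2.1.** *Let $t<K$, and suppose that $\langle h_t,x\rangle\leqslant0.06$ or $\|x\|\geqslant4R$. Then the point $p=p_t$ satisfies*

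$$\|x-p\|^2-\|S(x)-p\|^2\geqslant\eta, \tag{16}$$

$$\|Q(x)-p\|\leqslant(1-\mu)\|x-p\|. \tag{17}$$

*For $p=p_K$, inequality (17) holds at every $x$.*

**Proof.** The last assertion is the contraction property. If $\|x\|\geqslant4R$, the left-hand side of (16) is at least $9R^2-4R^2$.

Suppose that $\langle h_t,x\rangle\leqslant0.06$. Put $y=\pi_X(x)$ and $\tau=\|x-y\|$. By (14), $\langle q_t,y-p_t\rangle\geqslant0.8-2R\tau$. Also $\langle p_t,y-p_t\rangle\geqslant-2R^2$. Consequently,

$$\langle b_t,y-p_t\rangle\geqslant\eta(0.68-2R\tau),\qquad\|b_t\|^2\leqslant\eta^2(1+3\eta)^2R^2\leqslant0.03\eta.$$

The projection inequalities and (15) now give

$$\begin{aligned}
\|x-p_t\|^2-\|S(x)-p_t\|^2&\geqslant\tau^2+\|y-p_t\|^2-\|y-B(y)-p_t\|^2\\
&\geqslant\tau^2+2\langle b_t,y-p_t\rangle+2\|B(y)-b_t\|^2-\|B(y)\|^2\\
&\geqslant\tau^2+2\langle b_t,y-p_t\rangle-2\|b_t\|^2\\
&\geqslant\tau^2-4\eta R\tau+1.3\eta\geqslant1.3\eta-4\eta^2R^2\geqslant\eta.
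\end{aligned}$$

This proves (16). In both cases $\alpha=\|S(x)-p_t\|\leqslant2R$, so

$$\|x-p_t\|\geqslant\sqrt{\alpha^2+\eta}\geqslant\alpha+\frac\eta{5R}=\alpha+10\mu R.$$

Since $\|Q(x)-p_t\|\leqslant(1-\mu)\alpha+\mu R$, inequality (17) follows. The lemma is proved.

*The disclosed point.* Call a node $a$ *active* at $y$ if $\|y\|\leqslant5R$ and $\langle z_a,y\rangle>2\eta$. Set

$$k(y)=1+\max\{\min a:\ a\text{ is active at }y\},$$

and $k(y)=0$ if no node is active. Let $\zeta$ be uniformly distributed in the ball $\|\zeta\|\leqslant\eta/2$, and define

$$p(x)=\mathbb E_\zeta\,p_{k(x+\zeta)}. \tag{18}$$

**Lemma 2.2.** *The map $p(\cdot)$ is bounded by $R$ and is $(\Lambda/4)$-Lipschitz. The point $p=p(x)$ satisfies (17). If $k(x+\zeta)<K$ for all $\|\zeta\|\leqslant\eta/2$, then $\|x-p(x)\|\geqslant\sqrt\eta$.*

**Proof.** Boundedness is clear. Let $\omega_n$ be the volume of the unit ball in $E^n$. The symmetric difference of the balls of radius $\eta/2$ centered at $x$ and $x'$ has volume at most $2\|x-x'\|\omega_{n-1}(\eta/2)^{n-1}$. Since $2\omega_{n-1}/\omega_n\leqslant\sqrt n$, the Lipschitz constant of (18) is at most $2R\sqrt n/\eta=\Lambda/4$.

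Let $t=k(x+\zeta)<K$. If $\|x+\zeta\|>5R$, then $\|x\|\geqslant4R$. Otherwise we use the fact that no node of $\mathcal A_t$ is active at $x+\zeta$. It gives $\langle z_a,x\rangle\leqslant3\eta$ for $a\in\mathcal A_t$, and so $\langle h_t,x\rangle\leqslant6d\eta=0.06$.

By Lemma 2.1, every point averaged in (18) thus satisfies (17), and those with index below $K$ satisfy (16). The function $\|Q(x)-p\|^2-(1-\mu)^2\|x-p\|^2$ is convex in $p$, and the left-hand side of (16) is affine in $p$. Hence both inequalities are preserved by averaging. The lemma is proved.

*The objective functions.* Define

$$F(x)=x-Q(x),\qquad H(x)=x-p(x),\qquad r(x)=\min\{2R,(1-\mu)\|H(x)\|\}.$$

Let $D(x)$ be the closed ball with center $H(x)$ and radius $r(x)$. Lemma 2.2 shows that $F(x)\in D(x)$. For $g=F$ and $g=H$ put

$$\varphi_g(x,y)=\max_{\xi\in D(x)}\Big\{\langle\xi,y-x\rangle-\frac1\mu\|\xi-g(x)\|^2\Big\}. \tag{19}$$

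This function is continuous, is convex in $y$, and vanishes for $y=x$. The maximizer is unique, so

$$\nabla_y\varphi_g(x,y)=\pi_{D(x)}\Big(g(x)+\frac\mu2(y-x)\Big).$$

The projection of a point onto a ball is 1-Lipschitz separately in the point, the center and the radius. Each of $F,H,r$ is $(1+\Lambda/4)$-Lipschitz. Thus $\nabla_y\varphi_g$ is $(\mu/2)$-Lipschitz in $y$, and its Lipschitz constant in $x$ is at most $3(1+\Lambda/4)+1\leqslant\Lambda$.

Dropping the constraint in (19) gives $\varphi_F(x,y)\leqslant\langle F(x),y-x\rangle+\frac\mu4\|y-x\|^2$. Since $\langle F(x)-F(y),x-y\rangle\geqslant\mu\|x-y\|^2$, we get

$$\varphi_F(x,y)+\varphi_F(y,x)\leqslant-\frac\mu2\|x-y\|^2. \tag{20}$$

Furthermore, $\|\xi-g(x)\|\leqslant2r(x)$ on $D(x)$. Hence, for both choices of $g$,

$$0\leqslant\langle H(x),y-x\rangle+r(x)\|y-x\|-\varphi_g(x,y)\leqslant\frac{4r^2(x)}\mu\leqslant\frac{16R^2}\mu. \tag{21}$$

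Now set $\rho=\sqrt{\delta\mu\Lambda}/(4R)$ and

$$\Phi(v,w)=\frac{\rho^2}\Lambda\,\varphi_F\Big(\frac{\pi_W(v)}\rho,\frac w\rho\Big),\qquad\Phi_\delta(v,w)=\frac{\rho^2}\Lambda\,\varphi_H\Big(\frac{\pi_W(v)}\rho,\frac w\rho\Big).$$

Up to absolute factors,

$$R\asymp d^{1/2},\qquad\mu\asymp d^{-2},\qquad\Lambda\asymp d^{7/2},\qquad\rho\asymp d^{1/4}\sqrt\delta. \tag{22}$$

For sufficiently small $c$, the assumption $\delta\leqslant cd^{-10}$ therefore ensures that

$$64R\rho\leqslant\mu^2. \tag{23}$$

The gradients of $\Phi$ and $\Phi_\delta$ in $w$ are 1-Lipschitz in each argument, which implies (3). Their norms are at most $2\rho\|H(\pi_W(v)/\rho)\|/\Lambda\leqslant(1+2\rho R)/\Lambda\leqslant1$. Condition (2) follows from (20), and (4) follows on the whole space from (21). This proves admissibility and assertion 1.

*The residual.* Let $v\in W$ and $x=v/\rho$. We claim that

$$\min\{\Delta(v),\Delta_\delta(v)\}\geqslant\frac{\mu\rho}{8\Lambda}\|H(x)\|. \tag{24}$$

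We may assume $H(x)\ne0$. Put $w=v-H(x)/(4\|H(x)\|)$. This point lies either on the segment from $v$ to $\rho p(x)$ or within distance $1/4$ of $\rho p(x)$. As $\|\rho p(x)\|\leqslant1/4$ by (23), we have $w\in W$.

By definition, $\|H(x)\|-r(x)\geqslant\mu\|H(x)\|$ and $r^2(x)\leqslant2R\|H(x)\|$. Thus (21) and (23) give

$$-\varphi_g(x,w/\rho)\geqslant\Big(\frac\mu{4\rho}-\frac{8R}\mu\Big)\|H(x)\|\geqslant\frac\mu{8\rho}\|H(x)\|,$$

which proves (24).

At $x=p_K$, inequality (17) forces $p=p_K$. Therefore $D(p_K)=\{0\}$, and $v_*=\rho p_K\in W$ solves both problems. For every $x$,

$$2\|H(x)\|\geqslant\|F(x)\|\geqslant\mu\|x-p_K\|.$$

So the right-hand side of (24) is at least $\mu^2\|v-v_*\|/(16\Lambda)$. By (22), this proves (10), and uniqueness follows.

We shall also need the inequality

$$\langle z_{\{K-1\}},p_K\rangle>0.06. \tag{25}$$

If it failed, Lemma 2.1 would apply with $x=p_K$ and $t=K-1$, because $h_{K-1}=z_{\{K-1\}}$. Then (17) would give $p_{K-1}=p_K$, contradicting (16).

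*The information received by the method.* Let $Z$ be random again. We may assume that the method makes exactly $N=K-1$ queries, numbered $0,\dots,N-1$. The answer at $v$ is determined by $x=\pi_W(v)/\rho$ and $p(x)$.

For $0\leqslant j\leqslant N$, define $k_j(y)$ in the same way as $k(y)$, but ignoring all nodes with $\min a\geqslant j$. Then $k_j(y)\leqslant j$. Replacing $k$ by $k_j$ in (18) gives a map $p^{(j)}$. It is defined for every $Z$ and depends only on the vectors $z_a$ with $\min a\leqslant j$.

Consider an auxiliary run in which query $j$ is answered using $p^{(j)}$ instead of $p$. If the method is undefined on some history, let it choose zero. Let $v^0,\dots,v^{N-1}$ be the queries and $v^N$ the output in this run, and put $x^j=\pi_W(v^j)/\rho$.

By induction, $x^j$ depends only on the seed and on the $z_a$ with $\min a<j$. For a node with $\min a\geqslant j$, the Gaussian tail bound therefore gives

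$$\Pr\big(\|x^j\|\leqslant6R,\ \langle z_a,x^j\rangle>\eta\big)\leqslant\exp\Big(-\frac{n\eta^2}{72R^2}\Big)\leqslant e^{-6d}.$$

Let $\mathcal E_2$ be the event that this occurs for none of the at most $2K^2$ such pairs $(j,a)$. Then

$$\Pr(\mathcal E_1\cap\mathcal E_2)\geqslant1-100K^4e^{-125d^2}-2K^2e^{-6d}>1-2^{-d}.$$

By Fubini's theorem, we can fix $Z\in\mathcal E_1$ for which $\mathcal E_2$ has probability at least $1-2^{-d}$ with respect to the seed. Take the triple constructed from this $Z$.

On $\mathcal E_2$, no node with $\min a\geqslant j$ is active at any point $x^j+\zeta$. Indeed, either $\|x^j\|>6R$, and then $\|x^j+\zeta\|>5R$, or $\langle z_a,x^j+\zeta\rangle\leqslant2\eta$. Hence $p^{(j)}(x^j)=p(x^j)$ for every $j$, and the auxiliary run coincides with the actual one.

In particular, $k(x^N+\zeta)\leqslant N<K$ for all $\zeta$. Lemma 2.2 and (24) yield

$$\Delta(\hat v)\geqslant\frac{\mu\rho\sqrt\eta}{8\Lambda}\asymp d^{-23/4}\sqrt\delta.$$

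Finally, either $\|x^N\|>6R$ or $\langle z_{\{K-1\}},x^N\rangle\leqslant\eta$. In the first case $\|x^N-p_K\|>5R$. In the second case (25) gives $\|x^N-p_K\|\geqslant(0.06-\eta)/2$. In both cases $\|\hat v-v_*\|\geqslant\rho/40$. By (22), after decreasing $c$ if necessary, we obtain (11). Q.E.D.

**2.** The theorem determines the best exponent attainable at polynomial cost.

**Corollary 2.1.** *Fix $A>0$ and $\beta>1/2$. No family of methods with at most $(n/\delta)^A$ queries guarantees $\Delta(\hat v)\leqslant n^A\delta^\beta$ with probability at least $1/2$ for all $n$, all sufficiently small $\delta$ and all $\delta$-admissible triples. The same is true of the guarantee $\|\hat v-v_*\|\leqslant n^A\delta^\beta$, even for problems with a unique solution and the error bound*

$$\|v-v_*\|\leqslant Cn^2\Delta(v)\quad\forall v\in W. \tag{26}$$

**Proof.** Apply Theorem 2.1 with $d=\lceil\ln^2(1/\delta)\rceil$. For small $\delta$ we have $\delta\leqslant cd^{-10}$, $(n/\delta)^A<2^d$ and $n^A\delta^\beta<cd^{-6}\sqrt\delta$. Since $d^8\leqslant n^2$, (10) implies (26). Q.E.D.

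On the class (26), the data determine the solution to within $O(n^2\delta)$, and process (6) finds it to within $O(n^2\sqrt\delta)$. No regularizing operator realized by polynomially many queries has a higher order in $\delta$ with a constant polynomial in $n$. This covers all discretizations of the processes in [2] with polynomially many steps, including those that choose the metric, the parameters and the stopping time adaptively. It makes no assertion about an ideal trajectory that uses a continuum of queries.

## 3. Proximal Method with Harmonic Memory

**1.** The residual bound in (11) loses a power of the logarithm of the number of queries. We show that some loss of this kind is unavoidable, by constructing a method that passes below $\sqrt\delta$ at a cost independent of the dimension.

Let $0<24\delta\leqslant\epsilon\leqslant\sqrt\delta$. Take the point $x_0=\bar u$ from (9), and set

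$$\lambda=\frac{\epsilon^2}{800\delta},\qquad r=\frac{12\delta}\epsilon,\qquad s=\frac{\lambda\delta}{8r^2}.$$

Then $5\lambda\delta\leqslant2r^2$ and $s<1$. Starting from $x_1=x_0$, compute for $t=1,2,\dots$

$$\begin{cases}
u_t=\operatorname*{arg\,min}\limits_{w\in W}\big\{\tfrac12\|w-x_t\|^2+\lambda\Phi_\delta(x_0,w)\big\},\\[2mm]
w_t\in\operatorname*{Arg\,min}\limits_{w\in W}\Phi_\delta(u_t,w),\\[2mm]
y_t=(1-s)x_t+s\big(x_0+r(w_t-u_t)\big),\\[2mm]
x_{t+1}=\Big(\sum\limits_{j=1}^t\dfrac1j\Big)^{-1}\sum\limits_{j=1}^t\dfrac{y_j}{t+1-j}.
\end{cases} \tag{27}$$

The process stops and outputs $u_t$ as soon as $\Delta_\delta(u_t)\leqslant\epsilon-2\delta$. After one query at $x_0$, each iteration uses one query.

**Theorem 3.1.** *Suppose that:*

1. *the triple $(W,\Phi,\Phi_\delta)$ is $\delta$-admissible;*
2. *$0<24\delta\leqslant\epsilon\leqslant\sqrt\delta$.*

*Then process (27) stops at a point with $\Delta(u_t)\leqslant\epsilon$. The number of queries, including those needed to find $x_0$, is at most $1/\delta+\exp\big(C_1(\sqrt\delta/\epsilon)^8\big)$, where $C_1$ is an absolute constant.*

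**Proof.** The stopping test implies $\Delta(u_t)\leqslant\epsilon$. Suppose that it fails for $t=1,\dots,N$. By induction, all $x_t$ and $y_t$ lie in the ball $V=\{x:\|x-x_0\|\leqslant r\}$.

We use the resolvent of the exact problem [19]. For each $x\in E^n$, Ky Fan's inequality provides a point $J(x)\in W$ such that $A(x)=(x-J(x))/\lambda$ satisfies

$$\langle A(x),w-J(x)\rangle\leqslant f(J(x),w)\quad\forall w\in W. \tag{28}$$

Adding two such inequalities and using (2), we get

$$\langle A(x)-A(x'),x-x'\rangle\geqslant\lambda\|A(x)-A(x')\|^2.$$

Thus $A$ is single-valued, monotone and $(1/\lambda)$-Lipschitz. Taking $w=x_0$ in (28) and using $\Delta^*(x_0)\leqslant5\delta$ gives

$$\langle A(x),x-x_0\rangle\geqslant\lambda\|A(x)\|^2-5\delta. \tag{29}$$

For $x\in V$, the number $b=\lambda\|A(x)\|$ therefore satisfies $b^2\leqslant rb+2r^2$. Hence

$$\|A(x)\|\leqslant2r/\lambda,\qquad\|J(x)-x_0\|\leqslant3r\quad\forall x\in V. \tag{30}$$

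Fix $t\leqslant N$. Write $J=J(x_t)$, $a=A(x_t)$, $u=u_t$ and $e=\|u-J\|$. The optimality condition for $u$, tested at $J$, and (4) give

$$\langle a,J-u\rangle+e^2/\lambda\leqslant\Phi(x_0,J)-\Phi(x_0,u)+2\delta. \tag{31}$$

Add (28) with $w=u$. By (3) and (30), $e^2/\lambda\leqslant3re+2\delta$, so

$$e\leqslant3\lambda r+\sqrt{2\lambda\delta}\leqslant\epsilon/8.$$

Now use (3) to replace the first arguments in (28) and (31) by $u$:

$$\langle a,J-w_t\rangle\geqslant\Phi(u,J)-\Phi(u,w_t)-e,$$

$$\langle a,J-u\rangle\leqslant\Phi(u,J)-\Phi(u,u)+e+2\delta.$$

Since the stopping test fails, $\Phi(u,u)-\Phi(u,w_t)>\epsilon-4\delta$. Subtraction gives

$$\langle a,u_t-w_t\rangle\geqslant\epsilon-6\delta-2e\geqslant\epsilon/2.$$

Together with (27) and (29), this yields $\langle A(x_t),x_t-y_t\rangle\geqslant s(r\epsilon/2-5\delta)=s\delta$. As $\|x_t-y_t\|\leqslant2sr$, the Lipschitz property of $A$ implies

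$$\langle A(y_t),x_t-y_t\rangle\geqslant s\delta-4s^2r^2/\lambda=s\delta/2. \tag{32}$$

Put $a_t=A(y_t)$, $\xi_t=y_t-x_0$, and

$$\Sigma=\sum_{1\leqslant j<t\leqslant N}\frac{\langle a_t,\xi_j-\xi_t\rangle}{t-j}.$$

By the definition of $x_t$, inequality (32) and the bound $\sum_{j=1}^{t-1}1/j\geqslant\ln t$,

$$\Sigma\geqslant\frac{s\delta}2\sum_{t=1}^N\ln t\geqslant\frac{s\delta}2N(\ln N-1). \tag{33}$$

Monotonicity of $A$ shows that a term of $\Sigma$ does not decrease when $j$ and $t$ are interchanged. Therefore

$$2\Sigma\leqslant\sum_{j\ne t}\frac{\langle a_t,\xi_j\rangle}{t-j}-\sum_{j\ne t}\frac{\langle a_t,\xi_t\rangle}{t-j}.$$

Hilbert's inequality [20] states that, for real sequences,

$$\Big|\sum_{j\ne t}\frac{\alpha_t\beta_j}{t-j}\Big|\leqslant\pi\Big(\sum\alpha_t^2\Big)^{1/2}\Big(\sum\beta_j^2\Big)^{1/2}.$$

Apply it to the first sum coordinatewise, followed by the Cauchy–Bunyakovskii inequality. Apply it to the second sum with $\beta_j=1$. By (30), each sum is at most $2\pi Nr^2/\lambda$ in absolute value. Comparison with (33) gives

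$$\ln N\leqslant1+\frac{32\pi r^4}{\lambda^2\delta^2}=1+32\pi\cdot12^4\cdot800^2\,\frac{\delta^4}{\epsilon^8}.$$

Hence the process stops. If it stops at iteration $N+1$, it has used at most $1/\delta+N+4$ queries in all. Q.E.D.

**2.** Let $N(\epsilon,\delta)$ be the least $N$ with the following property: for every $n$ and $W$, some method with $N$ queries attains $\Delta(\hat v)\leqslant\epsilon$ with probability at least $1/2$ on every $\delta$-admissible triple.

**Theorem 3.2.** *There are absolute constants $c_1,c_2,C_1>0$ such that, for $0<24\delta\leqslant\epsilon\leqslant c_2\sqrt\delta$,*

$$\exp\Big(c_1\big(\sqrt\delta/\epsilon\big)^{1/6}\Big)\leqslant N(\epsilon,\delta)\leqslant\frac1\delta+\exp\Big(C_1\big(\sqrt\delta/\epsilon\big)^8\Big).$$

*For $0<\delta\leqslant1/5$ and $\epsilon\geqslant2\sqrt{5\delta}$, we have $N(\epsilon,\delta)\leqslant1/\delta+2$.*

**Proof.** The upper bounds follow from Theorem 3.1 and (9). For the lower bound, take $c$ from Theorem 2.1 and put

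$$d=\Big\lfloor\frac c2\big(\sqrt\delta/\epsilon\big)^{1/6}\Big\rfloor.$$

If $c_2$ is small, then $d\geqslant2$. Since $\epsilon\geqslant\delta$, we have $d\leqslant c\,\delta^{-1/12}$, and so $\delta d^{10}\leqslant c$. Also $cd^{-6}\sqrt\delta>\epsilon$. Theorem 2.1 now gives $N(\epsilon,\delta)\geqslant2^d$. Q.E.D.

The threshold exponent $1/2$ is thus exact. The powers $1/6$ and $8$, which describe the growth of the cost below the threshold, are not claimed to be optimal.
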